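# RSB Decoupling of MAP Estimators with Finite Memory and of Their Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MAP estimate of $x$ from $y=Ax+z$ jointly with its back-projected residual. The matrix is right rotationally invariant, with bounded spectrum and a regular lower edge. The noise is Gaussian with positive variance, and the alphabet is compact. The source is arbitrary, and the utility is any sum of bounded lower semicontinuous terms of finite memory. Without the replica method, we prove that windowed statistics of source, estimate and residual asymptotically give a tangent to the generating function of a matrix-free RSB channel, whose parameters satisfy the replica stationarity conditions. For an i.i.d. source and a separable utility, this identifies the limit laws. Unless the residual vanishes, each limit law is that of a scalar system with possibly infinitely many interference taps, and the output of the scalar channel is obtained by adding a multiple of the residual to the estimate. Uniqueness of the parameters is not claimed.

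## I. Introduction

Consider the linear system
$$y=Ax+z \tag{1}$$
with $A\in\mathbb R^{k\times n}$ and white Gaussian noise $z$, followed by the maximum-a-posteriori (MAP) estimator
$$\hat x\in\arg\min_{v\in\mathbb X^n}\Big[\frac1{2\lambda}|y-Av|^2+u(v)\Big]. \tag{2}$$
A decoupling principle says that, for large $n$, the effect of the matrix can be replaced by additive noise. Following Tanaka [3], Guo and Verdú [4] and Rangan, Fletcher and Goyal [5] derived such principles by the replica method under replica symmetry (RS). Bereyhi, Müller and Schulz-Baldes [1], [2] extended them to rotationally invariant matrices and to $b$ steps of replica symmetry breaking ($b$RSB). For an i.i.d. source and a separable utility, they predict that $(x_j,\hat x_j)$ is distributed as in a scalar system with one Gaussian tap and $b$ correlated taps. They assume replica continuity, an exchange of limits and the $b$RSB structure, and they suggest that $b\uparrow\infty$ is the general case.

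For convex utilities the RS prediction has been proved [6], [7], and a residual-corrected estimate is known to be asymptotically Gaussian [8]. For non-separable or nonconvex utilities, state evolution describes the iterates of message passing [9], [10], which need not reach the minimizer (2). On the spin glass side, the free energy of orthogonally invariant Ising models was recently determined at all temperatures [11]. Boursier, Chen, Ho, Issa and Mourrat [12] solved Gaussian vector spin glasses by means of a convexity theorem, which is our main external tool. These two works concern free energies on product spaces.

We prove an RSB decoupling principle for the global minimizer, for compact alphabets and under the conditions of Section II. It uses no replica assumption, and it goes beyond the statement of [1] in two directions.

1. It includes the residual $A^{\mathsf T}(y-A\hat x)$. The output of the decoupled channel, an auxiliary variable in [1], is thereby identified with a vector of the original system.
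2. The source may be any sequence, and the utility may have finite memory, as total variation, Potts and Markov penalties do.

With memory, the result is a tangent inequality, which gives equality of averages when the limiting generating function is differentiable. Without memory we prove this differentiability, apart from a degenerate case in which the residual vanishes.

**Notation:** $|\cdot|$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$. The process $W$ is a standard Brownian motion with filtration $\mathcal F_t$. Constants $C$ do not depend on $n$.

## II. Problem Formulation

Fix $\lambda>0$. We impose the following conditions.

(a) $J:=A^{\mathsf T}A/\lambda=UDU^{\mathsf T}$, where $U$ is Haar orthogonal and independent of the diagonal matrix $D$. In probability, the empirical law of $D$ tends to a law $\pi\ne\delta_0$, and its smallest entry tends to $d_-=\min\operatorname{supp}\pi$. Moreover, $\|D\|\le C$ with probability tending to one.

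(b) $\int(d-d_-)^{-2}\,\mathrm d\pi=\infty$. If $d_-=0$, then also $\int d^{-1}\,\mathrm d\pi=\infty$.

(c) $z\sim\mathcal N(0,\lambda_0\mathrm{Id})$ is independent of $A$, and $\lambda_0>0$.

(d) $\mathbb X\subset\mathbb R$ is compact and $x\in\mathbb X^n$ is deterministic. A source independent of $(A,z)$ is covered by conditioning.

(e) $u(v)=\sum_ju_j(v_j,\dots,v_{j+\ell-1})$ for a fixed $\ell$, where the $u_j$ are uniformly bounded and lower semicontinuous.

Condition (b) holds whenever $\pi$ has an atom at $d_-$, in particular when $\limsup k/n<1$. It also holds for Gaussian matrices of every aspect ratio.

The estimate $\hat x$ may be any measurable choice whose objective is within $o(n)$ of the minimum in (2). Its *residual* is
$$\hat\tau=\lambda^{-1}A^{\mathsf T}(y-A\hat x).$$
A *statistic* is a sum $\varphi(x,v,\tau)=\sum_j\varphi_0\big((x_i,v_i,\tau_i)_{j\le i<j+\ell}\big)$, where $\varphi_0$ is bounded, Lipschitz and vector valued. The window length $\ell$ may be enlarged at will.

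## III. General Decoupling Principle

For $\chi>0$ put
$$\Lambda(\chi)=\inf\Big\{\Lambda>-d_-:\int\frac{\mathrm d\pi}{\Lambda+d}\le\chi\Big\},\qquad \rho(\chi)=\frac1\chi-\Lambda(\chi),\qquad\hat\rho=(\chi\rho)',$$
and extend $\rho,\hat\rho$ continuously to $\chi=0$. Thus $\rho(\chi)=\lambda^{-1}\mathrm R_{A^{\mathsf T}A}(-\chi/\lambda)$, where $\mathrm R$ is the R-transform extended at the spectral edge.

**The decoupled system:** For a Lipschitz function $F$ and an integrable nondecreasing $\zeta\ge0$ on $[0,S)$, define
$$\mathcal C_\zeta[F]=\sup_\upsilon\mathsf E\Big[F(X^\upsilon_S)-\frac12\int_0^S\zeta|\upsilon_t|^2\mathrm dt\Big],\qquad X^\upsilon_t=W_t+\int_0^t\zeta\upsilon, \tag{3}$$
with the supremum over adapted controls. This equals $\Phi(0,0)$, where $\partial_t\Phi+\frac12(\Delta\Phi+\zeta|\nabla\Phi|^2)=0$ and $\Phi(S,\cdot)=F$. The optimal trajectory solves $\mathrm dX=\zeta\nabla\Phi(t,X)\mathrm dt+\mathrm dW$ [13], [14].

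A *channel* is a continuous, convex, nondecreasing function $\eta$ on an interval $[0,S]$. Writing $e=v-x$, define its generating function by
$$\mathsf P_n(\eta,\gamma)=\frac1n\mathcal C_{\dot\eta}[F_\gamma],\qquad F_\gamma(X)=\max_{v\in\mathbb X^n}\Big[X\cdot e-\frac{\eta(S)}2|e|^2-u(v)-\gamma\cdot\varphi\big(x,v,X-\eta(S)e\big)\Big]. \tag{4}$$
Let $X$ be the optimal trajectory at $\gamma=0$. If $\eta(S)>0$, put $\lambda^{\mathsf s}=1/\eta(S)$. The decoupled system is
$$y^{\mathsf s}=x+\lambda^{\mathsf s}X_S,\qquad\hat x^{\mathsf s}\in\arg\min_v\Big[\frac{|y^{\mathsf s}-v|^2}{2\lambda^{\mathsf s}}+u(v)\Big],\qquad\tau^{\mathsf s}=\frac{y^{\mathsf s}-\hat x^{\mathsf s}}{\lambda^{\mathsf s}}. \tag{5}$$

**Its parameters:** An *order parameter* consists of $q\ge0$ and a continuous, concave, nonincreasing function $\chi:[0,q]\to[0,\infty)$. It defines a clock and a channel by
$$t_0=\frac{\lambda_0}\lambda\hat\rho(\chi(0)),\qquad t(r)=t_0+\int_0^r|\rho'(\chi)|,\qquad S=t(q),\qquad\eta(t(r))=\rho(\chi(r)), \tag{6}$$
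with $\eta$ constant on $[0,t_0]$. The inverse clock is $r(t)=\mathrm{Leb}\{r:t(r)<t\}$.

On an interval where $\dot\eta=\mu$, the increment of $X$ is a Gaussian tap reweighted by $e^{\mu\Phi}$. Hence a piecewise linear $\chi$ with $b$ nonzero slopes gives a $b$RSB system. Constant $\chi$ reproduces the RS variances of [1], and $\chi(r)=\chi(q)+\mu\min(p,q-r)$ reproduces its 1RSB variances.

Let $\eta^\kappa$ be $\eta$ with its initial piece $[0,t_0]$ changed to length $\kappa^2$. The order parameter is *$\varepsilon$-consistent* if
$$\mathsf P_n(\eta',0)\ge\mathsf P_n(\eta,0)-\frac12\int_0^q(\eta'-\eta)(t(r))\,\mathrm dr-\varepsilon, \tag{7}$$
$$\mathsf P_n(\eta^\kappa,0)\ge\mathsf P_n(\eta,0)+\sqrt{t_0}\,\chi(0)(\kappa-\sqrt{t_0})-\varepsilon(1+\chi(0)) \tag{8}$$
for all channels $\eta'$ on $[0,S]$ with $\|\eta'-\eta\|_\infty\le1$ and all $|\kappa-\sqrt{t_0}|\le1$. These are the fixed point conditions in subgradient form.

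**Proposition 1.** *Assume (a)–(e). There is a constant $C$ such that, for every statistic $\varphi$ and every $\varepsilon>0$, the following holds with probability tending to one, uniformly in $x$. There is an $\varepsilon$-consistent order parameter with $q\le C$ whose channel satisfies*
$$\mathsf P_n(\eta,\gamma)\ge\mathsf P_n(\eta,0)-\frac1n\gamma\cdot\varphi(x,\hat x,\hat\tau)-\varepsilon\qquad\text{for all }|\gamma|\le1. \tag{9}$$

The function $\mathsf P_n$ is convex in $\gamma$. By (4), the decoupled average $\mathsf E\varphi(x,\hat x^{\mathsf s},\tau^{\mathsf s})$ satisfies (9) with $\varepsilon=0$. So, as $n\to\infty$ and $\varepsilon\to0$, the true and the decoupled averages agree whenever the limit of $\mathsf P_n$ is differentiable at $\gamma=0$.

Now let the source be i.i.d. and $u(v)=\sum_ju_0(v_j)$. Then (5) is a bank of scalar systems. For one of them, write $e=\hat x^{\mathsf s}-x$ and $m_t=\mathsf E[e\mid x,\mathcal F_t]$. Let $\mathcal S$ be the set of laws of $(x,\hat x^{\mathsf s},\tau^{\mathsf s})$ whose order parameters satisfy
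$$\begin{gathered}\mathsf Ee^2=q,\qquad\mathsf E[eW_{t_0}]=t_0\chi(0),\\ \int_0^S\dot\eta(t)\big(\mathsf Em_t^2-r(t)\big)\mathrm dt=0,\qquad\int_{t'}^S\big(\mathsf Em_t^2-r(t)\big)\mathrm dt\ge0\quad\text{for all }t'.\end{gathered} \tag{10}$$
Let $\mathcal S_0$ be the set of laws whose third coordinate is zero.

**Proposition 2.** *Assume (a)–(e), with an i.i.d. source and $u(v)=\sum_ju_0(v_j)$. The bounded Lipschitz distance from $\nu_n=\frac1n\sum_j\delta_{(x_j,\hat x_j,\hat\tau_j)}$ to $\mathcal S\cup\mathcal S_0$ tends to zero in probability. If $d_->0$ or $\mathbb X$ is finite, then $\mathcal S_0$ can be omitted.*

For a limit law in $\mathcal S$, the variable $\hat x_j+\lambda^{\mathsf s}\hat\tau_j$ is the output $y^{\mathsf s}$ of the scalar channel. If ties are broken symmetrically, the triples are exchangeable, so any fixed number of them behave as independent draws from $\nu_n$. For constant $\chi$, the first line of (10) gives the RS equations of [1], and the inequality is an additional stability condition.

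## IV. Derivation of the General Decoupling Principle

We split an arbitrary finite configuration set into cells and find the free energy of each cell by removing eigenvectors one at a time. Varying the best cell on a small part of the coordinates then gives the decoupled channel. An exact lifting of (2) brings in the residual.

### A. Preliminaries

**The R-transform:** Let $\pi_\chi$ be the probability law proportional to $(\Lambda(\chi)+d)^{-2}\pi$. Set $\pi_0=\pi$, and set $\pi_\chi=\delta_{d_-}$ if $\Lambda(\chi)=-d_-$. Differentiation gives
$$\hat\rho=\int d\,\mathrm d\pi_\chi,\qquad\rho'=-\int(d-\rho)^2\mathrm d\pi_\chi,\qquad d_-\le\hat\rho\le\rho\le d_-+\frac1\chi. \tag{11}$$
By (b), $\rho$ is $C^1$ and $\hat\rho>0$. The derivative of $\hat\rho$ in $\Lambda$ is $-2\operatorname{Cov}_{\pi_\chi}(d,(\Lambda+d)^{-1})\ge0$, so $\chi\rho$ is concave. For a finite spectrum with at least two atoms, $\rho$ is smooth on $[0,\infty)$, with $\rho'<0$ and $\hat\rho'<0$.

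Suppose that uniformly bounded finite spectra converge weakly to $\pi$ and that their lower edges converge to $d_-$. Then $\rho,\rho',\hat\rho$ converge uniformly on $[0,\infty)$. This follows from concavity of $\chi\rho$ on compact subsets of $(0,\infty)$, and from (11) near $0$ and $\infty$.

We may take $U\in SO(n)$. A $C$-Lipschitz function of $U$ deviates from its mean by $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/C'}$ [15, Thm. 5.17]. This applies to all normalized minima and free energies below, and permits union bounds over polynomially many sets.

**The control problem:** Itô's formula gives, for every control and pathwise,
$$F(X_S^\upsilon)-\frac12\int\zeta|\upsilon|^2=\mathcal C_\zeta[F]+\int\nabla\Phi(t,X^\upsilon_t)\cdot\mathrm dW-\frac12\int\zeta|\upsilon-\nabla\Phi(t,X^\upsilon_t)|^2. \tag{12}$$
Also, $|\mathcal C_\zeta[F]-\mathcal C_{\zeta'}[F]|\le\frac12\operatorname{Lip}(F)^2\|\zeta-\zeta'\|_1$.

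We will use the following *perturbation bound*. Let $S$ and $\|\zeta\|_1$ be bounded, and let $|F|,|F'|\le Cn+|X|^2/(8+8\|\zeta\|_1)$. If $|F-F'|\le\varepsilon(n+|X|^2)$, then $\mathcal C_\zeta[F]-\mathcal C_\zeta[F']=O(\varepsilon n)$. Indeed, $|X_S^\upsilon|^2\le2|W_S|^2+2\|\zeta\|_1\int\zeta|\upsilon|^2$, so only controls with $\mathsf E|X_S^\upsilon|^2=O(n)$ matter.

**Systems:** A *system* has at most $e^{C_0n}$ states $i$, with weights $|w_i|\le C_0n$ and vectors $\sigma_i\in\mathbb R^N$, where $N\le n$ and $|\sigma_i|^2\le C_0n$. A *path* is a bounded nondecreasing function $h:[0,1]\to[0,\infty)$, and $\zeta_h(t)=\mathrm{Leb}\{h\le t\}$. A path is *regular* if it is smooth, $h(0)=0$ and $h'>0$. For $S\ge\sup h$ put
$$G(h,B)=\frac1n\mathcal C_{\zeta_h}\Big[\log\sum_ie^{w_i+X\cdot\sigma_i+(B-S)|\sigma_i|^2/2}\Big],\qquad G(h)=G(h,0).$$
This does not depend on $S$. It is additive over products of systems in orthogonal subspaces, and it is Lipschitz in $h\in L^1$ with constant $\max_i|\sigma_i|^2/(2n)$.

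Apply the Gibbs variational principle in (3) and optimize over $\upsilon$. As in [16], this gives
$$nG=\sup_Q\mathsf E\Big[\sum_iQ_i\Big(w_i+\frac{B-S}2|\sigma_i|^2-\log Q_i\Big)+m_S\cdot W_S+\frac12\int\zeta_h|m_t|^2\Big]. \tag{13}$$
Here $Q$ is an $\mathcal F_S$-measurable probability vector and $m_t=\mathsf E[\sum_iQ_i\sigma_i\mid\mathcal F_t]$. In particular, $G$ is convex in $\zeta_h$. At the optimum, $Q$ is the Gibbs law at $X_S$, $m_t=\nabla\Phi(t,X_t)$ and $\mathrm dm=\nabla^2\Phi\,\mathrm dW$. Draw $\sigma$ from $Q$ and set $\Sigma_t=\operatorname{Cov}(\sigma\mid\mathcal F_t)$. By Itô's formula,
$$\nabla^2\Phi(t,X_t)=\mathsf E\Big[\Sigma_S+\int_t^S\zeta_h(\nabla^2\Phi)^2\,\Big|\,\mathcal F_t\Big]\succeq\zeta_h(t)\Sigma_t. \tag{14}$$
Suppose that a system is split into polynomially many parts, $M$ in number. Apply (12) to each part, using the optimal control of the whole. The martingales have quadratic variation $O(n)$, so
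$$0\le G-\max_jG_j\le C\sqrt{(\log M)/n}. \tag{15}$$
No bound on the weights is needed here.

We also use the cascade representation [17], [18, Sec. 4]. For $S=h(1)$, $nG$ is the expected logarithm of the same sum, evaluated at a field $X(\omega)$ and integrated over a Ruelle cascade. The branching level $\omega\wedge\omega'$ is uniform on $[0,1]$, and $X$ is Gaussian with covariance $h(\omega\wedge\omega')\mathrm{Id}$. Under the averaged Gibbs measure, the array of levels keeps its original law. Two samples branching at level $\mu$ are distributed as two copies of $(\sigma,X_S)$ that are independent given $\mathcal F_{h(\mu)}$. For general paths, these facts follow from those for step paths at fixed $n$.

### B. Cells

For a probability vector $\nu$ on the states, define
$$\Gamma_\nu(h)=\inf_w\big[G_w(h)-\nu(w)/n\big],$$
where the infimum is over all weights. We use the following result.

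**Theorem ([12, Thm. 1.1]).** *For every finite family of vectors and every $\nu$, the function $\Gamma_\nu$ is concave in $h$.*

Up to sign, scaling and a constant, $\Gamma_\nu$ is the function $\varphi^\nu$ of [12], for spins in $\mathbb R^N$ and paths proportional to the identity. Repeated vectors are covered by continuity.

**Lemma 1.** *Fix $\varepsilon$ and $S$. For large $n$, every system splits into $O(n)$ parts such that, on each part, $|\sigma_i|^2/n$ varies by at most $\varepsilon$ and $G$ is within $C\varepsilon$ of a concave function on $\{h\le S\}$.*

*Proof.* Let $\nu$ be uniform. For each $h$ in a finite $L^1$ $\varepsilon$-net, choose $w^h$ with $G_{w^h}(h)=0$ and $-\nu(w^h)\le n\Gamma_\nu(h)+1$. Comparison with a single state gives $w_i^h\le Cn$, and comparison with zero weights gives $\nu(w^h)\ge-Cn$. By Markov's inequality and pigeonholing, there is a set $T$ on which $w$, $|\sigma|^2$ and all the $w^h$ vary by at most $\varepsilon n$, with $\nu(T)$ bounded below independently of $n$. Let $\nu_T$ be uniform on $T$.

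Take any weights $w'$ on $T$ with $G_{T,w'}(h)=0$, and extend them by $w^h$ outside $T$. By (15) and the choice of $w^h$, we have $\nu(T)\nu_T(w'-w^h)\le C\sqrt n$. Hence
$$-\nu_T(w^h)/n-o(1)\le\Gamma_{\nu_T}(h)\le G_{T,0}(h)\le-\nu_T(w^h)/n+\varepsilon.$$
Both middle terms are Lipschitz in $h$, and $w/n$ is almost constant on $T$. So $T$ is a valid part. Remove it and repeat. Each round removes a fixed fraction of the states. ∎

Let $\varepsilon\to0$ and $S\to\infty$ slowly with $n$, so that there are at most $n^2$ parts. We call them *cells*. By splitting beforehand, we can also make finitely many bounded functions asymptotically constant on each cell.

A sequence of systems *converges to* $(q,g)$ if $\max_i\big||\sigma_i|^2/n-q\big|\to0$ and $G\to g$ pointwise. Let $\mathbb K$ be the compact set of all subsequential limits with concave $g$. Cells approach $\mathbb K$ uniformly, and we identify each cell with a nearest element.

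A path $p\le q$ is a *slope* of $g$ at $h$ if
$$g(h_1)\le g(h)-\tfrac12\langle p,h_1-h\rangle\qquad\text{for all paths }h_1. \tag{16}$$
At a regular $h$ there is exactly one slope. To see this, let $\tilde p(t)$ be a subsequential limit of $\mathsf E|m_t|^2/n$. By (13),
$$g(h_1)\ge g(h)-\frac12\int_0^1\int_{h(\mu)}^{h_1(\mu)}\tilde p(t)\,\mathrm dt\,\mathrm d\mu.$$
For regular $h_1$, the line through $h$ and $h_1$ consists of paths on both sides of $h$. On that line, the concave function $g$ is touched from below at $h$ by a function differentiable there. So $p=\tilde p\circ h$ satisfies (16), by density for all $h_1$, and it is the only slope. Limits of slopes are slopes, so slopes exist at every path.

### C. The saddle point of a cell

In Subsections C–F, $\pi$ has finitely many atoms, at least two. Put $\theta_1=1-\pi(\{d_-\})$. For $\theta<\theta_1$, remove the top mass $\theta$ of $\pi$ to obtain $\pi^\theta$, and set
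$$\rho_\theta(\chi)=\frac{1-\theta}\chi-\Lambda,\qquad\text{where }\chi=\int\frac{\mathrm d\pi^\theta}{\Lambda+d}.$$
We write $\rho$ for $\rho_\theta$. All estimates are uniform over $(q,g)\in\mathbb K$ with $q\ge\delta_0$ and $\theta\le\theta_1-\delta_0$, for a fixed $\delta_0>0$.

For a path $p\le q$, let $\chi_p(r)=\int_r^q\zeta_p$ and
$$\mathcal L(h,p)=g(h)+\frac12\langle h,p\rangle-\frac12\int_0^q\rho(\chi_p).$$
For Ising spins this is the functional of [11]. Define $\xi$ on $[0,q]$ by $\xi(0)=\xi'(0)=0$ and $\xi''=|\rho'(\chi_p)|$, and let $\xi^*(t)=\max_{0\le r\le q}(rt-\xi(r))$. Call $p$ *stationary* if $\xi'\circ p$ minimizes $g(h)+\frac12\int_0^1\xi^*(h)$ over all paths. For a stationary $p^*$ write
$$h^*=\xi'\circ p^*,\qquad B^*=\xi'(q)-\rho(0),\qquad V=\mathcal L(h^*,p^*).$$

We now choose coordinates in which $\mathcal L$ is concave–convex. The use of a reciprocal of $\chi$ was suggested by the control formula of Montanari and Zhou [19]. For small $c>0$, represent $p$ by
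$$\psi(r)=\frac1{c+\chi_p(qr)/q},\qquad0\le r\le1.$$
These functions form a convex set that does not depend on $q$. Indeed, they are characterized by $\psi(1)=1/c$, $\psi'(1-)\le c^{-2}$ and $1/\psi$ being concave and nonincreasing, and harmonic means preserve concavity.

Let $\bar\alpha(\psi)=q|\rho'(q/\psi-qc)|/\psi^2$. Let $\alpha$ range over functions with values in a compact interval of $(0,\infty)$ that contains the range of $\bar\alpha$. For small $c_1>0$ put
$$h_{\alpha,\psi}(\mu)=\int_0^{p(\mu)/q}\alpha\psi^2,\qquad\mathcal K(\alpha,\psi)=\mathcal L(h_{\alpha,\psi},p)-c_1\|\alpha-\bar\alpha(\psi)\|_2^2. \tag{17}$$

**Lemma 2.** *There is a unique stationary $p^*$. It is continuous in $(\theta,q,g)$ and is the only slope at $h^*$. The function $\mathcal K$ is strongly concave in $\alpha$ and strongly convex in $\psi$, in $L^2$. Its saddle point is $(\alpha^*,\psi^*)$, where $\psi^*$ represents $p^*$ and $\alpha^*=\bar\alpha(\psi^*)$. At this point $\mathcal K=V$ and $\partial_q\mathcal K=B^*/2$. Moreover,*
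$$g(0)-q\rho(0)/2\le V\le g(0)-qd_-/2. \tag{18}$$
*If $(q',g')\in\mathbb K$, $|q'-q|\le\delta$ and $g'-g$ is $\delta$-Lipschitz in $L^1$, then*
$$V'\ge V+(g'-g)(h^*)+\tfrac12B^*(q'-q)-o(\delta). \tag{19}$$

*Proof. Existence.* Since $g$ is $q/2$-Lipschitz, truncating $h$ at $\xi'(q)$ does not increase $g(h)+\frac12\int\xi^*(h)$. So we may minimize over $h=\xi'\circ p_1$ with $p_1\le q$. By (13), the objective is convex in the law of $p_1$, and it is jointly continuous in the laws of $p$ and $p_1$. The Kakutani–Fan–Glicksberg theorem gives a stationary $p^*$.

Let $p$ be a slope at $h^*$. Move from $h^*$ toward $\xi'\circ p$. Minimality and (16) give $\langle p-p^*,\xi'(p)-\xi'(p^*)\rangle\le0$, so $p=p^*$.

*Convexity.* Strong concavity in $\alpha$ is clear. Put $S=\int_0^1\alpha\psi^2$ and change time in (13) by $\mathrm dt=\alpha\psi^2\mathrm dr$. The last two terms become
$$m_1\cdot\int\sqrt\alpha\,\psi\,\mathrm dW+\frac12\int\alpha\psi'|m_r|^2,$$
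which are linear in $\psi$. Hence $g(h_{\alpha,\psi})+qS/2$ is convex in $\psi$. By Fubini's theorem,
$$\langle h_{\alpha,\psi},p\rangle-qS=q\int_0^1\alpha\,(c\psi^2-\psi-r\psi')\,\mathrm dr,$$
which is strongly convex. Finally, the second derivative of $\rho(q/\psi-qc)$ in $\psi$ is $q\psi^{-3}(\hat\rho'+qc\rho'')$. This is negative for small $c$. Now take $c_1$ small.

*Saddle property.* We have $h_{\alpha^*,\psi^*}=h^*$, so (16) gives $\mathcal K(\alpha,\psi^*)\le V$. In the other variable, use stationarity, linearize $\rho$, and apply $\int_0^q\xi''\chi_p=\xi(q)-\int_0^1\xi(p)$. With $h=h_{\alpha^*,\psi}$, this gives
$$\mathcal K(\alpha^*,\psi)\ge V-\frac12\int_0^1\big[\xi^*(h)+\xi(p)-hp\big]-C\|\psi-\psi^*\|_2^2.$$
The bracket is at most $C(h-\xi'(p))^2\le C\|\psi-\psi^*\|_2^2$. A convex function with this quadratic lower bound is minimized at $\psi^*$. The saddle point is unique, so $p^*$ is unique. Continuity follows because limits of stationary paths are stationary.

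*Remaining claims.* At the saddle point, $\alpha^*\psi^2=-q\rho'$ and $\alpha^*\psi'\mathrm dr=\mathrm d\rho$, with $\rho$ evaluated at $\chi_{p^*}(qr)$. Therefore
$$2\partial_q\mathcal K=S-\int_0^1r\,\mathrm d\rho-\int_0^1\rho\,\mathrm dr=S-\rho(0).$$
For (18), compare with $h=0$ and with $p=0$. For (19), use $V'\ge\min_\psi\mathcal K'(\alpha^*,\psi)$. Up to a constant, $\mathcal K'-\mathcal K=O(\delta)$, so the minimizer is within $O(\sqrt\delta)$ of $\psi^*$. Expand there. ∎

### D. Removing eigenvectors

To *peel* a direction with eigenvalue $d$, choose a uniform unit vector $o$, subtract $d(o\cdot\sigma_i)^2/2$ from each $w_i$, and project each $\sigma_i$ onto $o^\perp$. This is a cavity step in the spirit of [20].

Given paths $h\le S$ and $p\le q$, take a monotone curve $(t,r,\zeta)$ from $(0,0,0)$ to $(S,q,1)$ through the points $(h(\mu),p(\mu),\mu)$. At each point, let $I=\int\zeta\,\mathrm dt$ and $\chi=\int\zeta\,\mathrm dr$, both integrated over the rest of the curve. With $d'=d+B-S>0$, define
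$$\mathcal H=-\frac12\int\frac{(d'+I)\,\mathrm dr+\chi\,\mathrm dt}{1-\theta+(d'+I)\chi}. \tag{20}$$
Where $\zeta$ is constant the integrand is an exact differential, so the choice of curve is immaterial. Parametrizing by arc length shows that $\mathcal H$ is continuous in all its data.

**Lemma 3.** *Let systems of dimension $N$, with $N/n\to1-\theta$, converge to $(q,g)\in\mathbb K$. Peel $\delta n$ directions with eigenvalue $d$. Let $(h,B)$ lie in a $C^1$-compact family with $h$ regular, $S=h(1)$ and $d'\ge c_2>0$. Let $p$ be the slope at $h$. Then the peeled system satisfies, uniformly in these data,*
$$\limsup_n\big|\mathsf EG'(h,B)-g(h)-Bq/2-\delta\mathcal H\big|=o(\delta). \tag{21}$$

*Proof. Size of one step.* In the cascade representation, one step changes $nG$ by the cascade expectation of $\log\langle e^H\rangle$, where $\langle\cdot\rangle$ is the Gibbs average and
$$H=-\tfrac12d'Y_1^2-Y_1Y_2,\qquad Y_1=o\cdot\sigma,\qquad Y_2=o\cdot X.$$
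Let $\langle\cdot\rangle'$ be the Gibbs average after the step. By Jensen's inequality,
$$\langle H\rangle\le\log\langle e^H\rangle\le\langle H\rangle'\le\langle Y_2^2\rangle'/(2d').$$
The vector $o$ is independent of $\langle\cdot\rangle$. The Gaussian process $Y_2$ is independent of $\langle\cdot\rangle'$. So $\log\langle e^H\rangle$ is bounded in $L^2$, for every system and all bounded $(h,B)$ with $d'$ bounded below. Also, $\mathsf E\langle\mathbf 1_{H>M}\rangle'\to0$ uniformly as $M\to\infty$.

By Markov's inequality, each intermediate system therefore has $G$ close to $g+Bq/2$ on bounded subsets of $\{d'\ge c_2/2\}$, with probability tending to one as $\delta\to0$. By compactness, it suffices to prove the following. If any sequence of systems has $G\to g+Bq/2$ on that region, and its parameters converge to $(h,B)$ in the family, then $\mathsf E\log\langle e^H\rangle\to\mathcal H$.

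*Inner products.* All estimates below hold in probability, and in Lebesgue measure for the time variables. Write $\zeta=\zeta_h$ and $r_t=p(\zeta(t))$.

Use the optimal control $m$ in (12) for the parameters $B\pm\varepsilon$. The logarithm of the Gibbs average of $e^{\pm\varepsilon|\sigma|^2/2}$ at $X_S$ is then at most $\pm\varepsilon qn/2+o(n)$. Hence $|\sigma|^2/n\to q$. Since $\mathsf E\int\|\nabla^2\Phi\|_F^2\le C_0n$, (14) gives $\|\Sigma_t\|_F=o(n)$.

Next use the same control for $\zeta+\varepsilon\phi$, where $\phi$ is smooth and compactly supported in $(0,S)$. Convexity of the terminal function, (12) and (16) give
$$\frac\varepsilon n\int\phi\,\big(m_S\cdot m_t-\tfrac12|m_t|^2\big)\mathrm dt\le\frac\varepsilon2\int\phi\,r_t\,\mathrm dt+o(\varepsilon)+o_n(1).$$
Here $(m_S-m_t)\cdot m_t=o(n)$. Taking both signs of $\varepsilon$ shows that $\int\phi|m_t|^2/n\to\int\phi\,r_t$. For $t'>t$ we have $\mathsf E|m_{t'}-m_t|^2=\mathsf E|m_{t'}|^2-\mathsf E|m_t|^2$. Hence $|m_t|^2/n\to r_t$ at continuity points. Taking traces in (14) now gives $\operatorname{tr}\nabla^2\Phi(t,X_t)/n\to\chi_t$.

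By Itô's formula,
$$m_t\cdot W_t=\int_0^t\operatorname{tr}\nabla^2\Phi+\int_0^tm\cdot\mathrm dW+\int_0^tW\cdot\mathrm dm.$$
The second term is $O(\sqrt n)$. For the third, take a time grid of mesh $\varepsilon$. Each $W_{t_j}\cdot(m_{t_{j+1}}-m_{t_j})$ is $o(n)$, because $\|\Sigma_{t_j}\|_F=o(n)$. The remainder has quadratic variation $O(\varepsilon n^2)$. So the third term is $o(n)$. Using $\|\Sigma_t\|_F=o(n)$ again, we get for $t\le t'$
$$\frac{m_t\cdot m_{t'}}n\to r_t,\qquad\frac{m_t\cdot W_{t'}}n,\ \frac{m_{t'}\cdot W_t}n\to\int_0^t\chi,\qquad\frac{W_t\cdot W_{t'}}N\to t.$$
Moreover, $\mathsf E[X_S\mid\mathcal F_t]=W_t+\int_0^t\zeta m+I_tm_t$ and $\operatorname{Cov}(X_S\mid\mathcal F_t)\preceq C(\mathrm{Id}+\Sigma_t)$. Thus, for two samples branching at time $t$, the inner products between their pairs $(\sigma,X)$, divided by $N$, converge to a deterministic $2\times2$ matrix $\mathrm C_t$. Writing $\tilde r=r/(1-\theta)$ and $\tilde\chi=\chi/(1-\theta)$, we obtain along the curve
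$$\mathrm d\mathrm C=\begin{pmatrix}1&I\\I&I^2\end{pmatrix}\mathrm d\tilde r+\begin{pmatrix}0&\tilde\chi\\\tilde\chi&1+2I\tilde\chi\end{pmatrix}\mathrm dt.$$
For a single sample the limit is the value of $\mathrm C$ at the end of the curve. This follows from $|\sigma|^2/n\to q$ and $|X_S-X_{S-\varepsilon}|^2=O(\varepsilon n)$.

*The limit.* The values of $(Y_1,Y_2)$ on finitely many samples thus converge to those of a Gaussian cascade field with covariance $\mathrm C$. So all moments of $\langle e^{H\wedge M}\rangle$ converge. The bounds of the first step remove the truncation and give convergence of $\mathsf E\log\langle e^H\rangle$.

The limit is a Gaussian cascade integral of the quadratic form $-\frac12Y^{\mathsf T}\mathrm BY$. Put
$$\mathrm B=\begin{pmatrix}d'&1\\1&0\end{pmatrix},\qquad\hat{\mathrm C}=\int_{\text{rest}}\zeta\,\mathrm d\mathrm C=\begin{pmatrix}\tilde\chi&I\tilde\chi\\I\tilde\chi&I+I^2\tilde\chi\end{pmatrix}.$$
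The backward recursion preserves quadratic forms, and its matrix is $\mathrm B(\mathrm{Id}+\hat{\mathrm C}\mathrm B)^{-1}$. It does not blow up, since $\det(\mathrm{Id}+\hat{\mathrm C}\mathrm B)=1+(d'+I)\tilde\chi\ge1$. Its constant term is
$$-\frac12\int\operatorname{tr}\big[\mathrm B(\mathrm{Id}+\hat{\mathrm C}\mathrm B)^{-1}\mathrm d\mathrm C\big]=\mathcal H.\qquad∎$$

Let $d$ be the top atom of $\pi^\theta$. At the stationary point, take $S=\xi'(q)$, $B=B^*$ and the curve $t=\xi'(r)$. Then $d'=d-\rho(0)$ is bounded below by a positive constant, and $d'+I=d-\rho(\chi)$. Differentiating the equation that defines $\Lambda$ gives $\partial_\theta\rho=-\partial_\chi\log((\Lambda+d)\chi)$. Consequently,
$$\mathcal H=-\frac12\int_0^q\partial_\chi\log\big((\Lambda+d)\chi\big)\,\mathrm dr=-\partial_\theta\mathcal K. \tag{22}$$

### E. The free energy of a cell

**Lemma 4.** *Let $J$ have Haar eigenvectors and eigenvalues in $\operatorname{supp}\pi$, with proportions tending to $\pi$. If systems of dimension $n-o(n)$ converge to $(q,g)\in\mathbb K$ with $q>0$, then*
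$$\frac1n\log\sum_ie^{w_i-\sigma_i^{\mathsf T}J\sigma_i/2}\longrightarrow V|_{\theta=0}\qquad\text{in probability.}$$

*Proof.* Peel the eigenvectors in decreasing order of eigenvalue, in batches of about $\delta n$ that each lie in one eigenspace. Enlarge $C_0$ to cover the peeled systems. After each batch, split every system into cells again.

Fix $\varepsilon>0$. Restrict $\alpha$ to the convex hull of finitely many smooth functions. Restrict $\psi$ likewise, using functions for which $\psi'/\psi^2$ has positive derivative and runs from $0$ to $1$. These conditions are preserved by convex combinations, and they hold in a neighbourhood within the affine hull. All resulting paths $h_{\alpha,\psi}$ are regular.

Let $(\hat\alpha,\hat\psi)$ be the restricted saddle point, $\hat V$ its value, $\hat h$ its path, and $\hat B=2\partial_q\mathcal K(\hat\alpha,\hat\psi)$. As the two hulls become dense, strong concavity and convexity give $(\hat\alpha,\hat\psi)\to(\alpha^*,\psi^*)$ uniformly. The slopes converge too, since $p^*$ is the only slope at $h^*$. By (22), we can fix the hulls so that
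$$|\hat V-V|\le\varepsilon,\qquad|\mathcal H(\hat h,\hat B)+\partial_\theta\mathcal K(\hat\alpha,\hat\psi)|\le\varepsilon, \tag{23}$$
and $d+\hat B-\hat h(1)$ is bounded below by a positive constant. Now take $\delta$ small. By concentration, (21) holds without the expectation, simultaneously for all cells and batches, with probability tending to one.

*No nearby subcell gains.* Let $(q',g')$ be a subcell after one batch, with $q'-q=O(\delta)$. By (21),
$$g'(h)-g(h)\le-\tfrac12B(q'-q)+\delta\mathcal H(h,B)+o(\delta). \tag{24}$$
Taking $B$ large gives $\mathcal K'\le\mathcal K+O(\delta)$ on the hulls. So in the bound $\hat V'\le\max_\alpha\mathcal K'(\alpha,\hat\psi)$, only $\alpha$ within $O(\sqrt\delta)$ of $\hat\alpha$ can give more than $\hat V$. For these, use $B=\hat B$ and (23). We get $\hat V'\le\hat V+2\varepsilon\delta$.

*Some subcell does not lose.* By (15), choose a subcell attaining $G'(\hat h,\hat B)$, so that (24) is an equality there. Varying $B$ in both directions gives $q'-q=O(\delta)$. Hence $\mathcal K'(\hat\alpha,\hat\psi)\ge\hat V-\varepsilon\delta-o(\delta)$.

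Let $R(\psi)=(g'-g)(h_{\hat\alpha,\psi})$. By (24) and continuity of $\mathcal H$, we have $R\le R(\hat\psi)+o(\delta)$ on a ball of radius $\sqrt\delta$ in the affine hull. Each of the two terms of $R$ is semiconcave, by (16) and smoothness of $\psi\mapsto h_{\hat\alpha,\psi}$. Each is semiconvex by Lemma 2. So $\nabla R$ is uniformly Lipschitz, and $\nabla R(\hat\psi)=o(\sqrt\delta)$.

The $\psi$-gradients of $\mathcal K'$ and $\mathcal K$ at $(\hat\alpha,\hat\psi)$ therefore differ by $o(\sqrt\delta)$. Strong convexity gives
$$\hat V'\ge\min_\psi\mathcal K'(\hat\alpha,\psi)\ge\mathcal K'(\hat\alpha,\hat\psi)-o(\delta)\ge\hat V-2\varepsilon\delta.$$

*Conclusion.* Stop when $q\le2\delta_0$ or $\theta\ge\theta_1-2\delta_0$. The two bounds in (18) then differ by $O(\delta_0)$. Up to $o(1)$, the free energy of the remaining cell lies between the same bounds, the lower one by Jensen's inequality and concentration.

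Following subcells that do not lose proves the lower bound. For the upper bound, follow the cells containing one Gibbs sample of the full model. There are polynomially many final cells, so with high probability its cell carries the free energy up to $o(1)$. Given $J$ and the sample, the basis of each eigenspace is uniform. The sample thus loses only $O(\delta n)$ of its squared norm per batch, and its subcells do not gain. Let $\varepsilon\to0$ and then $\delta_0\to0$. ∎

### F. Block models

In a *block model*, the coordinates form blocks of fixed length $\ell_1$. There are finitely many block types, with convergent frequencies. Each type has finitely many states. A state has a weight, a statistic, and a vector in $\mathbb R^{\ell_1}$ whose last entry is $1$. The vectors of a type are not all equal. A global state has total weight $w$, total statistic $\varphi$ and concatenated vector $\sigma$.

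Let $(J,a)$ be a Haar rotation of a deterministic pair, with $J$ as in Lemma 4. The projection of $a$ on the eigenspace of $d$ has squared norm $n\pi(\{d\})\varsigma(d)$, where $\varsigma>0$. Let $\mathsf F_0$ be the normalized free energy with exponent $w+a\cdot\sigma-\frac12\sigma^{\mathsf T}J\sigma$. Let $\mathsf F_1$ include the additional term $-\beta n|\varphi/n-\varphi^0|^2$. Define
$$f(\eta,\gamma)=\lim_n\frac1n\mathcal C_{\dot\eta}\Big[\log\sum e^{w-\beta\gamma\cdot\varphi+X\cdot\sigma-\eta(S)|\sigma|^2/2}\Big].$$

**Lemma 5.** *Suppose $\limsup\mathsf E(\mathsf F_0-\mathsf F_1)\le\beta\varepsilon$. There are vectors $\varphi^*,\gamma^*$ with $|\varphi^*-\varphi^0|\le\sqrt\varepsilon$ and $|\gamma^*|\le2\sqrt\varepsilon$, and an order parameter, with the following properties. Form its channel by (6), but with $t_0=\int\varsigma\,\mathrm d\pi_{\chi(0)}$. Then $f(\cdot,\gamma^*)$ satisfies, with zero tolerance, (7) for all channels with $\dot\eta'\le1$ and (8) for all $\kappa$. Moreover,*
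$$f(\eta,\gamma)\ge f(\eta,\gamma^*)-\beta(\gamma-\gamma^*)\cdot\varphi^*\qquad\text{for all }\gamma.$$

*Proof. Reduction of the noise.* Put $E(\sigma)=a\cdot\sigma-\frac12\sigma^{\mathsf T}J\sigma$. Let $\mathcal U$ be the span of the projections of $a$ on the eigenspaces. It has bounded dimension and is invariant under $J$. Write $\sigma=\bar\sigma+\sigma^\perp$ accordingly. For a unit vector $o\in\mathcal U$ set
$$E_o(\sigma)=E((o\cdot\sigma)o)-\tfrac12\sigma^{\perp\mathsf T}J\sigma^\perp-\tfrac M2|\bar\sigma-(o\cdot\sigma)o|^2.$$
For large $M$ and a fine finite net of directions $o$, the function $\max_oE_o/n$ is uniformly close to $E/n$ on the states.

Given $o$, the last two terms form a rotationally invariant quadratic form on $o^\perp$. Its boundedly many eigenvalues $M$ can be lowered to $d_-$ at a cost of $o(1)$ in free energy. This follows from Jensen's inequality, since after lowering, their directions are uniform in an eigenspace of dimension proportional to $n$.

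By concentration, we may therefore replace $E(\sigma)$ by
$$n\mathcal M(s)-\tfrac12(\sigma-sz_0)^{\mathsf T}J_0(\sigma-sz_0),\qquad s=z_0\cdot\sigma/n.$$
Here $z_0$ is uniform on the sphere of radius $\sqrt n$, $J_0$ is as in Lemma 4 on $z_0^\perp$, and $n\mathcal M(s)$ is the maximum of $E$ on the sphere of radius $|s|\sqrt n$ in $\mathcal U$. The function $\mathcal M$ is even and $C^1$ on $[0,\infty)$, with $\mathcal M'(0+)>0$. For $s\ne0$, Lagrange multipliers give
$$\mathcal M'(s)=\Lambda_ss,\qquad s^2=\int\frac{\varsigma\,\mathrm d\pi}{(\Lambda_s+d)^2},\qquad\Lambda_s>-d_-. \tag{25}$$
Fix a typical sequence $z_0$. Its blocks are then empirically standard Gaussian.

*Varying the best cell.* Divide the blocks into $L$ nearly equal groups. Split the states of each group into cells on which $z_0\cdot\sigma/n$ and $\varphi/n$ are also asymptotically constant. A product of cells has limit data $(q,g,s,\bar\varphi)$, which are sums over the groups. By additivity of $G$, its projection on $z_0^\perp$ has data
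$$\Big(q-s^2,\ g(h)+\frac{s^2}2\int_0^1h\Big)\in\mathbb K.$$
The fixed last entries ensure that $q-s^2\ge1/\ell_1$. By Lemma 4, $\mathsf F_1$ is asymptotically the maximum over product cells of
$$\mathcal M(s)+V-\beta|\bar\varphi-\varphi^0|^2,$$
and $\mathsf F_0$ is the same maximum without the last term.

Take a maximizer and pass to subsequences as needed. Its statistic $\varphi^*$ satisfies $|\varphi^*-\varphi^0|^2\le\varepsilon$. Let $p^*,h^*,B^*,\xi$ belong to its projection, and put
$$\chi_0=\chi_{p^*}(0),\qquad\gamma^*=2(\varphi^*-\varphi^0),\qquad\kappa^*=\mathcal M'(s)+s\rho(\chi_0).$$
At $s=0$, use a one-sided derivative.

Replacing the cell of one group changes the data by $O(1/L)$. Note that $\int h^*-B^*=\rho(\chi_0)$. By (19) and maximality, the replacement can increase
$$g(h^*)+\tfrac12B^*q+\kappa^*s-\beta\gamma^*\cdot\bar\varphi$$
by at most $o(1/L)$. This expression is additive over the groups. So our cell maximizes it up to an error that vanishes as $L\to\infty$.

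Let $\bar f(h,B,\kappa,\gamma)$ be the limit of $G(h,B)$ for the unrestricted system with weights $w+\kappa z_0\cdot\sigma-\beta\gamma\cdot\varphi$. Let $L\to\infty$ along a subsequence. By (15) and Lemma 2, the limiting data satisfy
$$\bar f(h,B,\kappa,\gamma)\ge g(h)+\tfrac12Bq+\kappa s-\beta\gamma\cdot\varphi^*, \tag{26}$$
with equality at $(h^*,B^*,\kappa^*,\gamma^*)$.

*Identifying the channel.* The function $\bar f$ is an average of functionals of fixed dimension with smooth terminal data. It is thus directionally differentiable, with derivatives given by the optimizer in (13). Let $\tilde p(t)=\mathsf E|m_t|^2/\ell_1$ for this optimizer. Differentiating (26) gives
$$\mathsf E|\sigma|^2=\ell_1q,\qquad\mathsf E[z_0\cdot\sigma]=\ell_1s.$$
In particular, $s^2\le\tilde p\le q$.

By (26) and stationarity, $h^*$ minimizes $\bar f+\frac12\int(\xi^*(h)+s^2h)$. Moving toward $\xi'(\tilde p\circ h^*-s^2)$, as in Lemma 2, gives $\tilde p\circ h^*=s^2+p^*$. Moving $\zeta_{h^*}$ linearly gives
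$$\int_0^{\xi'(q-s^2)}(\zeta-\zeta_{h^*})\big(\tilde p-s^2-(\xi^*)'\big)\,\mathrm dt\ge0 \tag{27}$$
for all nondecreasing $\zeta$ with values in $[0,1]$.

By (14), $\mathsf E\operatorname{tr}\nabla^2\Phi(0,0)/\ell_1=q-\int\tilde p\circ h^*=\chi_0$. This is positive because the Gibbs variance is positive. Gaussian integration by parts gives $s=\kappa^*\chi_0$. Hence $s\ne0$, and (25) yields $\Lambda_s=\Lambda(\chi_0)$.

Define $\chi(r)=\chi_{p^*}((r-s^2)_+)$ on $[0,q]$, and regard $\kappa^*z_0$ as an initial Brownian piece of length $\kappa^{*2}$. Since $|\rho'|=\chi^{-2}-1/\int(\Lambda+d)^{-2}\mathrm d\pi$, (25) gives
$$\kappa^{*2}=s^2/\chi_0^2=\int\varsigma\,\mathrm d\pi_{\chi_0}+s^2|\rho'(\chi_0)|.$$
So the total field is exactly the channel in the statement.

On the initial piece, $\mathsf E[m_t\cdot W_t]=\ell_1\chi_0t$. By Cauchy–Schwarz, $\mathsf E|m_t|^2/\ell_1\ge\chi_0^2t$. The inverse clock is convex there and equals $\chi_0^2t$ at both ends, so $r(t)\le\chi_0^2t$. Together with (27), this gives
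$$\int_0^S(\dot\eta'-\dot\eta)\big(\mathsf E|m_t|^2/\ell_1-r(t)\big)\mathrm dt\ge0$$
whenever $\dot\eta'\le1$. Insert the same optimizer in (13) for $\eta'$ and integrate by parts to get (7). Rescaling $W_{t_0}$ instead gives (8). The last assertion follows from (26). ∎

### G. Proof of Proposition 1

We first record two stability facts.

**Removing quadratic errors:** Suppose a convex function satisfies $P(\gamma)\ge P(0)-\gamma\cdot\varphi^0-C|\gamma|^2-\varepsilon$ for $|\gamma|\le1$, where $\varepsilon\le1$. Applying this at $\sqrt\varepsilon\gamma$ and using convexity gives
$$P(\gamma)\ge P(0)-\gamma\cdot\varphi^0-(C+1)\sqrt\varepsilon. \tag{28}$$

**Changing the channel:** Consider channels of bounded length and height. Cutting off a final interval of length $\delta$ changes $\mathsf P_n(\eta,\gamma)$ by $O(\sqrt\delta+|\gamma|^2)$, uniformly in $n$.

To see this, freeze $W$ on that interval, at a cost of $O(\sqrt\delta)$. Let $\Delta$ be the rise of $\eta$ there. The terminal function becomes $\max_\upsilon[F_\gamma(X+\Delta\upsilon)-\Delta|\upsilon|^2/2]$. For each $v$, this is the expression in (4) with $\eta(S)-\Delta$ in place of $\eta(S)$, with an extra term $-\Delta|\upsilon-e|^2/2$ and with the last argument of $\varphi$ shifted by $\Delta(\upsilon-e)$. Maximizing over $\upsilon$ gains $O(n|\gamma|^2)$.

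Convergent convex functions have locally $L^1$-convergent derivatives. Hence, if $S_j\to S$ and $\eta_j\to\eta$ on $[0,S)\cup\{0\}$, then
$$\mathsf P_n(\eta_j,\gamma)=\mathsf P_n(\eta,\gamma)+O(|\gamma|^2)+o_j(1). \tag{29}$$

Inequality (7) also transfers between clocks that differ by at most $\delta/2$. Given a test channel $\eta'$ for one clock, use the *delayed* channel $\eta'((t-\delta)_+)$ for the other. Its slope is $O(1/\delta)$, its integral along the clock is no larger, and its value of $\mathsf P_n(\cdot,0)$ differs by $O(\sqrt\delta)$.

**Lifting the residual:** Put $a=A^{\mathsf T}z/\lambda$. Up to a constant, the objective in (2) is $u(v)+\frac12e^{\mathsf T}Je-a\cdot e$. We write its quadratic part as a Moreau envelope. For small $\varepsilon_0>0$ define
$$\tilde J=J(\mathrm{Id}-\varepsilon_0J)^{-1},\qquad\tilde a=(\mathrm{Id}-\varepsilon_0J)^{-1}a,\qquad\sigma=e+\varepsilon_0\tau,$$
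$$\mathcal E(v,\tau)=u(v)+\frac{\varepsilon_0}2|\tau|^2+\frac12\sigma^{\mathsf T}\tilde J\sigma-\tilde a\cdot\sigma. \tag{30}$$
For fixed $v$, the minimum over $\tau\in\mathbb R^n$ is at $\tau=a-Je$, which is the residual of $v$. The minimized quadratic part has gradient $Je-a$ in $e$. So $\min_\tau\mathcal E$ is the original objective plus a constant, and $(\hat x,\hat\tau)$ minimizes (30) up to $o(n)$. Along an eigenvector of $\tilde J$ with eigenvalue $d$, the vector $\tilde a$ has variance
$$\varsigma(d)=(\lambda_0/\lambda)\,d\,(1+\varepsilon_0d).$$

Suppose the proposition fails along a sequence of sources, with probability bounded below. Choose $\varepsilon_1$ much smaller than $\varepsilon_0^4$. By compactness, there is a $\varphi^0$ such that, along a subsequence, failure occurs together with
$$|\varphi(x,\hat x,\hat\tau)/n-\varphi^0|\le\varepsilon_1$$
with probability bounded below. On this event, the minima of $\mathcal E/n$ and of $\mathcal E/n+|\varphi/n-\varphi^0|^2$ differ by at most $\varepsilon_1^2+o(1)$.

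**Reduction to a block model:** We make four approximations, in order. With probability tending to one, each changes both minima by at most $\varepsilon_1$.

1. *Restrict $\tau$ to $[-M,M]^n$.* Both minima are attained in a ball $|\tau|^2\le C_1n$. Classify $\tau$ by the set of its $\delta n$ largest entries and by the nearest point, in a $\delta\sqrt n$-net, to its restriction to that set. There are $e^{o_\delta(1)n}$ classes. For each class, a rotation $O$ acting only on those coordinates maps the net point to a constant vector. Then $O\tau$ is within $\delta\sqrt n$ of the cube with $M=\sqrt{C_1/\delta}$. Replacing $\tau$ by $O\tau$ preserves $|\tau|$, changes $\varphi/n$ by $O(\delta)$, and turns $\sigma$ into $O\sigma$ up to an error of norm $C\sqrt{\delta n}$. Haar invariance, concentration given $(D,U^{\mathsf T}a)$, and a union bound prove the claim for small $\delta$.

2. *Form blocks.* Take $\ell_1$ large. Delete the terms of $u$ and $\varphi$ that cross block boundaries, and overwrite the last entry of $\sigma$ in each block by $1$. Round $(x,v,\tau)$ on each block to a fine grid. Give each grid point the rounded infimum of the block utility over the points sent to it. There are now finitely many block types, and their frequencies converge along a subsequence.

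3. *Make the spectrum finite.* Round the eigenvalues of $\tilde J$ to finitely many positive values. Split an atom if needed, so that at least two have positive limiting mass. Apart from $o(n)$ exceptional directions, the multiplicities can be taken deterministic. Delete $\tilde a$ on these directions and lower their eigenvalues to the bottom one. This costs $o(1)$, because they are then uniform within the part of the bottom eigenspace orthogonal to $\tilde a$. Finally, rescale the projections of $\tilde a$ to the norms required in Subsection F.

4. *Soften the minimum.* Replace $\min$ by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$, with $\beta$ large.

The two resulting free energies concentrate, and they are close on an event of probability bounded below. So their means are close. Lemma 5 applies, with tolerance $O(\varepsilon_1)$, to the model multiplied by $\beta$. Under this scaling $\rho(\chi)$ becomes $\beta\rho(\beta\chi)$. To return to the original units, multiply $\chi$ by $\beta$, divide time by $\beta^2$, and divide $\eta$ and $f$ by $\beta$. The restriction on test channels becomes $\dot\eta'\le\beta$.

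Now undo steps 4 and 2 in the decoupled functional, and replace $\gamma^*$ by zero. The channels are bounded in terms of $M$ alone, so the perturbation bound applies. With errors $O(\sqrt{\varepsilon_1})$, we obtain (7) for $\dot\eta'\le\beta$, (8), and (9) with $\varphi^0$ in place of $\varphi/n$. These hold for the functional $\tilde{\mathsf P}_n$ with terminal function
$$\tilde F_\gamma(X)=\max_{v,\ \tau\in[-M,M]^n}\Big[X\cdot\sigma-\frac{\eta(S)}2|\sigma|^2-\frac{\varepsilon_0}2|\tau|^2-u(v)-\gamma\cdot\varphi(x,v,\tau)\Big].$$

**Removing the lift:** For $\eta(S)\ge-1$ we have $-Cn\le\tilde F_0\le Cn+C\sqrt n|X|+\varepsilon_0|X|^2$. So (7) with $\eta'=\eta-1$ gives $q\le C(1+\sqrt S+\varepsilon_0S)$. By (11), $S\le C(1+q)$. For small $\varepsilon_0$, both $q$ and $S$ are therefore bounded independently of all the approximations.

At $\gamma=0$ and fixed $v$, the optimal $\tau$ is
$$\frac{X-\eta(S)e}{1+\varepsilon_0\eta(S)},$$
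clipped coordinatewise to $[-M,M]$. Insert this $\tau$ for every $\gamma$, and call the result $\bar F_\gamma$. It is convex in $\gamma$. Strong concavity in $\tau$ gives $|\tilde F_\gamma-\bar F_\gamma|\le Cn|\gamma|^2/\varepsilon_0$. By (28), inequality (9) holds for $\bar F_\gamma$ with error $O(\varepsilon_1^{1/4}/\varepsilon_0)$. Since $\varphi_0$ is bounded and Lipschitz,
$$|\bar F_\gamma-F_\gamma|\le C(\varepsilon_0+M^{-2})(n+|X|^2).$$
The perturbation bound now transfers (7)–(9) to $\mathsf P_n$, with errors as small as we wish.

Finally, keep $(q,\chi)$ and form the channel from the true law $\pi$. As the approximations are refined, $\rho$, $\rho'$ and $t_0$ converge uniformly, by Subsection A. So the two clocks, and the graphs of the two channels, become uniformly close. By compactness, (29) applies. It transfers (8) directly, (9) with the help of (28), and (7) by using delayed test channels. For large $\beta$, the delay also removes the restriction $\dot\eta'\le\beta$.

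We have produced an $\varepsilon$-consistent order parameter satisfying (9) on the supposed failure event. This is a contradiction. ∎

### H. Proof of Proposition 2

The second moments of $\nu_n$ are bounded with probability tending to one. By compactness, it suffices to consider a law $\nu$ each of whose neighbourhoods contains $\nu_n$ with probability not tending to zero. We show that $\nu\in\mathcal S\cup\mathcal S_0$.

For single-letter statistics, $\mathsf P_n$ is an average of scalar functionals that are uniformly Lipschitz in the source symbol. So it converges to their expectation $\mathsf P$, uniformly over bounded channels. Apply Proposition 1 to increasing finite families from a countable dense set of statistics, with tolerances tending to zero. This gives order parameters $(q_j,\chi_j)$ that satisfy (7)–(9) asymptotically, for $\mathsf P$ and $\nu$.

**The degenerate case:** Suppose $\chi_j(0)\to\infty$ along a subsequence. The function $\mathsf P(\eta^\kappa,0)$ is uniformly Lipschitz in $\kappa$, so (8) forces $t_0\to0$. By (11), $d_-=0$ and $\eta_j(0)\to0$. Concavity gives $\chi_j(r)\ge\chi_j(0)(1-r/q_j)$, so $S_j\to0$. Now apply (29) to the statistic $\min(|\tau|,1)$. It follows that $\nu\in\mathcal S_0$.

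This case is impossible if $d_->0$. It is also impossible for finite $\mathbb X$. Indeed, $\hat\tau=a-Je$. If $\nu_n$ is close enough to $\mathcal S_0$, then $a$ lies within $\delta\sqrt n$ of one of at most $(2|\mathbb X|)^n$ affine subspaces of dimension $\delta n$, determined by $J$ and $x$. Given $J$, the vector $a$ has at least $c_3n$ independent Gaussian components of variance at least $c_3>0$. The probability is thus at most $C^n\delta^{(c_3-\delta)n}$, which tends to zero for small $\delta$.

**The nondegenerate case:** Otherwise, along a subsequence, $q_j\to q$ and $\chi_j\to\chi$ on $[0,q)\cup\{0\}$. Extend $\chi$ continuously to $q$. By (28), (29) and delayed test channels, its channel satisfies (7)–(9) with zero tolerance. It has $t_0>0$ and $\eta(S)>0$.

Given $x$, the variable $X_S$ has no atoms. Indeed, $X_{t_0}$ is Gaussian and independent of the later increments of $W$. The drift is nondecreasing in space because $\Phi$ is convex, so $X_{t_0}\mapsto X_S$ is strictly increasing. The convex function $F_0$ has only countably many kinks. Hence $\hat x^{\mathsf s}$ is almost surely unique.

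Next, take any asymptotically optimal sequence of controls $\upsilon$ and terminal choices $v$ for $\mathsf P(\eta,0)$. By (12),
$$\mathsf E\int\dot\eta\,|\upsilon-\nabla\Phi(t,X^\upsilon_t)|^2\to0.$$
On $[0,S-\delta]$ the optimal drift is Lipschitz in space, by parabolic smoothing. Its integral over the remaining interval is at most $C(\eta(S)-\eta(S-\delta))$. Gronwall's inequality therefore gives $X_S^\upsilon\to X_S$ in probability. Compactness of $\mathbb X$, lower semicontinuity of $u_0$ and uniqueness then give $v\to\hat x^{\mathsf s}$.

Near-optimizers of a perturbed problem are asymptotically optimal as the perturbation vanishes. Consequently,
$$\partial_\gamma\mathsf P(\eta,0)=-\mathsf E\varphi_0(x,\hat x^{\mathsf s},\tau^{\mathsf s}),$$
and (9) identifies $\nu$ with the law of the scalar system.

As in (13),
$$\mathsf P(\eta,0)=\sup_v\mathsf E\Big[eW_S-u_0(v)-\frac{\eta(S)}2e^2+\frac12\int\dot\eta\,m_t^2\Big].$$
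The same argument lets us differentiate this at its optimizer. Apply (7) to $\eta\pm\delta$, $(1\pm\delta)\eta$ and $\eta+\delta(t-t')_+$, and apply (8) to $\kappa=\sqrt{t_0}\pm\delta$. Letting $\delta\to0$ gives (10). Thus $\nu\in\mathcal S$. ∎

## V. Conclusion

Under (a)–(e), the system with $b\uparrow\infty$ proposed in [1] describes every limit law of a memoryless MAP estimator with an i.i.d. source and a nonvanishing residual. It describes the residual too, so the interference taps are the non-Gaussian part of the noise in $\hat x+\lambda^{\mathsf s}\hat\tau$. The same family of channels governs arbitrary sources and utilities of finite memory, in the tangent form (9).

Two questions are left open here. If the consistency conditions have several solutions, our propositions do not say which one is realized. For utilities with memory, we have not proved that the limiting generating function is differentiable, which would turn (9) into an equality of averages in every case.
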